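# SECOND ORDER OPTIMALITY CONDITIONS FOR SET FUNCTIONS IN TWO-PHASE OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measurable subset of an interior design region selects the leading coefficients of a linear elliptic Dirichlet system with smooth data. An integral of the solution and its gradient, of quadratic growth, is minimized under finitely many constraints of the same kind, with no perimeter term. For a candidate set with smooth boundary, we prove that coercivity of the topological derivative and positivity of the shape Hessian imply local optimality among all measurable sets. If the active constraints have independent shape gradients, these two conditions characterize quadratic growth in an explicit distance which dominates the measure of the symmetric difference.

## 1. Introduction

Let $U\subset R^d$, $d\ge2$, be a bounded smooth domain, let $X$ be open with $\overline X\subset U$, and let $\mathscr A$ be the family of Lebesgue measurable subsets of $X$. One material occupies $\Omega\in\mathscr A$ and another occupies $U\setminus\Omega$. We study the problem

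$$\text{Min } F(\Omega)\quad\text{subject to } G_j(\Omega)\le0,\quad j=1,\dots,m,\tag{1}$$

where $F$ and the $G_j$ are integrals of the resulting potential or displacement and its gradient. Local minima are taken in the pseudometric $\rho(\Omega,\Omega')=|\Omega\Delta\Omega'|$.

Design problems, among them the design of insulators, motivated the first order theory of set functions of Morris [13] and the second order theory of Chou, Hsia and Lee [6]. When the set enters the leading coefficients, however, their differentiability hypotheses generally fail. The effect of a small inclusion depends on its shape as well as its volume, and every $\rho$-neighborhood contains arbitrarily fine mixtures. Two restricted derivatives are used instead. The topological derivative [3], [15] tests one small inclusion, and the shape Hessian tests a smooth displacement of the boundary. The question is whether these two tests can certify a local minimum of (1).

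Sufficient conditions in the metric $\rho$ are known when the control enters through lower order terms [4], [7], and for certain functionals containing the perimeter [1]. The results of [8] concern regular perturbations of the boundary. For leading coefficients there are necessary conditions of first order [5], [14] and of second order [12], and sufficiency is available when the relaxed problem is convex [2]. The closest result in spirit is the sufficiency theorem of Grabovsky and Mengesha [9] for variational integrals, which requires a $C^1$ extremal. Here the gradient jumps across the interface, and Grabovsky and Truskinovsky [10] showed that such jumps bring an instability of their own. We know of no earlier general second order sufficient condition for (1) in this setting.

We show that the two tests suffice for a linear strongly elliptic Dirichlet system, smooth integrands of quadratic growth, and a smooth candidate set whose closure lies in $X$. Nothing is assumed about the competing sets. Section 2 introduces a distance $\delta$ from the candidate, with $c\rho\le\delta\le C\rho^{1/2}$, and the two derivatives. Section 3 contains the main step, which converts a bound for single inclusions into a bound for arbitrary sets. Section 4 gives the necessary and the sufficient conditions. For independent active constraints they characterize growth of order $\delta^2$. That section also reduces the inclusion test to a pointwise inequality in two cases.

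Adding null Lagrangians to an integrand is the translation method of composite theory (see [5]), and localization by limit measures is used in [9]. The new ingredients are the distance $\delta$ and the treatment of the interface in Lemmas 7 and 8.

## 2. Derivatives of design functionals

Smooth means $C^\infty$, and $\|\cdot\|$ is the $L^2$ norm. Divergence and curl act on the rows of a matrix. For a pair $K_0,K_1$ and $\chi\in\{0,1\}$, write $K_\chi=\chi K_1+(1-\chi)K_0$ and $[K]=K_1-K_0$.

For $i=0,1$, let $A_i(x)$ be linear maps of $R^{N\times d}$ with $A_i\xi:\xi\ge c|\xi|^2$. Let $B_i(x)\in R^{N\times d}$ and $g(x)\in R^N$. All these data are smooth on $\overline U$. With $\chi=\chi_\Omega$, the state $u_\Omega\in H^1_0(U;R^N)$ solves

$$-\operatorname{div}(A_\chi\nabla u_\Omega+B_\chi)=g.\tag{2}$$

DEFINITION 1. *A design functional is a set function*

$$F(\Omega)=\int_U f_\chi(x,u_\Omega,\nabla u_\Omega)\,dx,$$

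*where $f_0,f_1$ are smooth and*

$$|\partial_x^\alpha\partial_{(u,\xi)}^\beta f_i|\le C(1+|u|+|\xi|)^{2-|\beta|}\quad\text{for }|\alpha|+|\beta|\le2.\tag{3}$$

Fix a nonempty open set $\Omega^*$ with smooth boundary $\Gamma$ and closure in $X$. Put $\chi^*=\chi_{\Omega^*}$, $K_*=K_{\chi^*}$, $h=\chi-\chi^*$ and $\rho=\rho(\Omega,\Omega^*)$. Let $\mathcal O\Subset X$ be a thin tubular neighborhood of $\Gamma$. Choose a smooth function $s$ on $\overline U$ which equals the signed distance to $\Gamma$ in $\mathcal O$, is negative in $\Omega^*$, and is positive off $\overline{\Omega^*}$. Put $n=\nabla s$. The norm of $H^{1/2}(\Gamma)$ is written $\|\cdot\|_{1/2}$.

DEFINITION 2. *Let $\psi\in H^1_0(U)$ minimize $\|\nabla\psi-hn\|$, and put $\varepsilon=\nabla\psi-hn$. The distance $\delta=\delta(\Omega)$ is given by*

$$\delta^2=\int_U|s||h|+\|\varepsilon\|^2.$$

Note that $\operatorname{div}\varepsilon=0$. The second term measures how far the perturbation is from consisting of layers parallel to $\Gamma$.

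LEMMA 1. (i) *$c\rho\le\delta\le C\rho^{1/2}$.*

(ii) *If a diffeomorphism $\Phi$ equals the identity off $X$ and $\kappa=\|\Phi-I\|_{C^1}$ is small, then $\delta(\Phi\Omega)\le C(\delta(\Omega)+\kappa)$.*

(iii) *For $\zeta\in C^\infty(\Gamma)$ there is $V\in C_c^\infty(X;R^d)$ with $V\cdot n=\zeta$ on $\Gamma$ and $\delta((I+tV)\Omega^*)\le C|t|\,\|\zeta\|_{1/2}+o(t)$.*

PROOF. Part (i) follows from $|\{|s|<t\}|\le Ct$ and $\|\varepsilon\|\le\|hn\|$.

Since $\chi^*n=\nabla\min(s,0)$, the number $\|\varepsilon\|$ is the distance from $\chi\nabla s$ to $\nabla H^1_0$. Thus $\chi_{\Phi\Omega}\nabla(s\circ\Phi^{-1})$ lies within $C\|\varepsilon\|$ of $\nabla H^1_0$, while $\nabla(s\circ\Phi^{-1})=\nabla s+O(\kappa)$. Also $\int_{\Phi\Omega\Delta\Omega^*}|s|\le C(\delta^2+\kappa\rho+\kappa^2)$. This proves (ii).

For (iii), take $V=\tilde\zeta n$, where $\tilde\zeta\in C_c^\infty(\mathcal O)$ extends $\zeta$ and $\|\tilde\zeta\|_{H^1}\le C\|\zeta\|_{1/2}$. Then $\nabla(s\circ(I+tV)^{-1})=\nabla s-t\nabla\tilde\zeta+O(t^2)$, and

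$$\int|s||h|=\tfrac12t^2\int_\Gamma\zeta^2+o(t^2).\tag{4}$$

The argument for (ii) now gives the bound. *Q.E.D.*

Let $u=u_{\Omega^*}$. The adjoint state $p\in H^1_0(U;R^N)$ of $F$ solves

$$\operatorname{div}(\partial_\xi f_*-A_*^T\nabla p)=\partial_uf_*,$$

with $f_*$ and its derivatives evaluated at $(x,u,\nabla u)$. Solutions of strongly elliptic systems with piecewise smooth data are smooth up to a smooth interface from either side (see [11]). This applies to $u$ and $p$.

We attach fields $E_i,P_i$ to both materials at every point, starting from $E_*=\nabla u$ and $P_*=\nabla p$. Put

$$S_i=A_iE_i+B_i,\qquad\Sigma_i=\partial_\xi f_i-A_i^TP_i.$$

Here and below, $f_i$ and its derivatives are evaluated at $(x,u,E_i)$ unless other arguments are shown. Off $\mathcal O$ take $E_0=E_1$ and $P_0=P_1$. In $\mathcal O$ determine the fields of the absent material by

$$[E]=a\otimes n,\qquad[S]n=0,\qquad[P]=b\otimes n,\qquad[\Sigma]n=0.\tag{5}$$

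By ellipticity these equations determine $a$, and then $b$, uniquely. On $\Gamma$ they are the transmission conditions for $u$ and $p$, so the definitions from the two sides agree. All these fields are therefore Lipschitz in $\mathcal O$ and smooth along $\Gamma$.

For a competitor $\Omega$, put $w=u_\Omega-u$ and $e=\nabla u_\Omega-E_\chi$. Let $\tau$ be the difference of the fluxes in (2) for $\Omega$ and $\Omega^*$. Then

$$\nabla w=e+h[E],\qquad\tau=A_\chi e+h[S],\qquad\operatorname{div}\tau=0.\tag{6}$$

Fix $\vartheta\in C_c^\infty(\mathcal O;[0,1])$ equal to $1$ near $\Gamma$. Put $z=w-\vartheta\psi a$, and for $k\in R^d$ put

$$Mk=([S]k)\otimes n-(n\cdot k)[S].$$

The coefficients $M_{\alpha ij}$ in $(Mk)_{\alpha i}=\sum_jM_{\alpha ij}k_j$ are skew in $i,j$, and $Mn=-[S]$. Hence the matrix field $\sum_j\partial_j(\vartheta M_{\alpha ij}\psi)$ is divergence free and equals $\vartheta M\varepsilon-\vartheta h[S]+O(|\psi|)$. Adding it to $\tau$, we obtain

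$$e=\nabla z+\vartheta a\otimes\varepsilon+r,\qquad\operatorname{div}(A_\chi e+\vartheta M\varepsilon+r')=0,\tag{7}$$

where $|r|+|r'|\le C(|\psi|+(1-\vartheta)|h|)$.

LEMMA 2. (i) *$\|\psi\|+\|w\|+\|e\|+\|\nabla z\|\le C\delta$.*

(ii) *Let $t_k>0$, $t_k\to0$ and $\delta(\Omega_k)=O(t_k)$. Along a subsequence, $h_k/t_k$ converges weakly as measures to $\zeta\,dS$ for some $\zeta\in H^{1/2}(\Gamma)$, and*

$$\limsup\,(\|\psi_k\|+\|w_k\|)/t_k\le C\|\zeta\|_{1/2},$$

*with $C$ independent of the sequence.*

PROOF. We have $\|\psi\|_{L^1}\le C\|\nabla\psi\|_{L^1}\le C\delta$. For small $\kappa>0$, the $L^2$ norm of $\nabla\psi$ on $\{|s|>\kappa\}$ is at most $C_\kappa\delta$. The same therefore holds for the $H^1$ norm of $\psi$ there.

On each normal segment of $\mathcal O$ we have $(\int|h|\,ds)^2\le4\int|s||h|\,ds$, and so

$$(\operatorname{osc}\psi)^2\le C\int(|\varepsilon|^2+|s||h|)\,ds.$$

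It follows that $\int_{|s|<\kappa}\psi^2\le C\kappa\delta^2$. Thus the functions $\psi/\delta$ form a precompact subset of $L^2$. Testing (7) with $z$ completes (i) and shows that the functions $w/\delta$ are precompact too.

In (ii), pass to a subsequence such that $\psi_k/t_k\to\Psi$ strongly and $\varepsilon_k/t_k\rightharpoonup\varepsilon_\infty$ weakly in $L^2$. The functions $h_k/t_k$ are bounded in $L^1$ and tend to zero in $L^1$ away from $\Gamma$. Hence $\Psi\in H^1(U\setminus\Gamma)$, with gradient $\varepsilon_\infty$ there, and the limit of $h_k/t_k$ is $\zeta\,dS$, where $\zeta$ is the jump of $\Psi$.

Choose $\Psi'$ supported in $\overline{\Omega^*}$, with the same jump and with $\|\Psi'\|_{H^1(\Omega^*)}\le C\|\zeta\|_{1/2}$. Testing $\operatorname{div}\varepsilon_\infty=0$ with $\Psi-\Psi'\in H^1_0(U)$ gives $\|\varepsilon_\infty\|+\|\Psi\|\le C\|\zeta\|_{1/2}$.

Since $\chi_k\to\chi^*$ in measure, we may divide (7) by $t_k$ and take weak limits. The limits of the remainders are bounded by $C|\Psi|$. The energy estimate then bounds the limit of $z_k/t_k$ by $C\|\zeta\|_{1/2}$ in $H^1$, which proves (ii). *Q.E.D.*

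Let $q_i(x;w,e)$ be $f_i(x,u+w,E_i+e)$ minus its first order Taylor polynomial in $(w,e)$. Put

$$\gamma=[f]-\Sigma_*:[E]-P_*:[S].$$

By (5), $[\Sigma]:[E]=[P]:[S]=0$ in $\mathcal O$, so $\gamma$ is Lipschitz there. Its restriction to $\Gamma$ is the *shape gradient* of $F$.

LEMMA 3. *We have $F(\Omega)-F(\Omega^*)=\int_U\ell$, where*

$$\ell=h\gamma+h\big([\Sigma]:e+[P]:A_\chi e+[\partial_uf]\cdot w\big)+q_\chi(x;w,e).\tag{8}$$

*In particular,*

$$F(\Omega)-F(\Omega^*)=\int h\gamma+O(\delta^{3/2}).\tag{9}$$

*For this lemma, (3) is needed only with $\alpha=\beta=0$.*

PROOF. By (6), the right side of (8) equals

$$f_\chi(x,u_\Omega,\nabla u_\Omega)-f_*-(\partial_uf_*\cdot w+\Sigma_*:\nabla w)-\nabla p:\tau.$$

The last two terms have integral zero, by the adjoint equation and (6). Smoothness and quadratic growth give $|q_i|\le C(|w|^2+|e|^2)$. Now use Lemma 2 and $\|h\|\le C\delta^{1/2}$. *Q.E.D.*

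LEMMA 4. *Let $\Phi_\sigma$ be a smooth finite-parameter family of diffeomorphisms, equal to the identity off a compact subset of $X$, with $\Phi_0=I$. Then $F(\Phi_\sigma\Omega)$ is $C^2$ in $\sigma$, and it and these derivatives are jointly continuous in $(\sigma,\Omega)$. For $V\in C_c^\infty(X;R^d)$, the set function*

$$F_V(\Omega)=\frac{d}{dt}F((I+tV)\Omega)\Big|_{t=0}$$

*has an expansion (9), with a function $\gamma_V$ in place of $\gamma$.*

PROOF. The function $u_{\Phi_\sigma\Omega}\circ\Phi_\sigma$ solves a system (2) for the fixed set $\Omega$, with data smooth in $(x,\sigma)$. It is therefore smooth in $\sigma$ with values in $H^1_0$. It and its derivatives are also continuous in $\Omega$, because the operators of multiplication by the coefficients converge strongly on $L^2$ when the sets converge in $\rho$. By (3), the transformed integral may be differentiated twice, and the resulting integrals are continuous in these functions.

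The first derivative $\dot u$ of the transformed state solves

$$-\operatorname{div}(A_\chi\nabla\dot u+\dot A_\chi\nabla u_\Omega+\dot B_\chi)=\dot g.$$

For small $\kappa>0$, the triangular system for $(u_\Omega,\kappa\dot u)$ is again of the form (2). The function $F_V$ is an integral of this pair and its gradient, with smooth integrands of quadratic growth. Lemma 3 applies to it. *Q.E.D.*

By (9) and Lemma 1, $F_V(\Omega^*)=\int_\Gamma\gamma\,V\cdot n$. The chain rule expresses $\partial_i\partial_jF(\Phi_\sigma\Omega^*)$ at $\sigma=0$ as

$$\mathcal H(\partial_i\Phi,\partial_j\Phi)+\int_\Gamma\gamma\,\partial_i\partial_j\Phi\cdot n,$$

with $\mathcal H$ symmetric and bilinear. Suppose that $\gamma=0$ on $\Gamma$. The family $(I+\sigma_1V)\circ(I+\sigma_2V')$ then gives

$$\mathcal H(V,V')=\int_\Gamma\gamma_V\,V'\cdot n.\tag{10}$$

By symmetry, $\mathcal H$ depends only on the normal components of $V$ and $V'$ on $\Gamma$.

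DEFINITION 3. *If $\gamma=0$ on $\Gamma$, the resulting form $\mathcal H(\zeta,\zeta')$ on $C^\infty(\Gamma)$ is the shape Hessian of $F$.*

We turn to inclusions. For $x\notin\Gamma$, let $\tau_x(\chi,\xi)$ and $\ell_x(\chi,\xi)$ be the values of $\tau$ and $\ell$ at $x$ when $w=0$ and $\nabla w=\xi$:

$$\tau_x=A_\chi\xi+h([A]\nabla u+[B]),$$

$$\ell_x=f_\chi(x,u,\nabla u+\xi)-f_*-\partial_\xi f_*:\xi-h\nabla p:\big([A](\nabla u+\xi)+[B]\big).$$

For nearby $x,x'$ on the same side of $\Gamma$, smoothness and (3) give

$$\begin{aligned}
|\ell_x(\chi,\xi)|&\le C(|h|+|\xi|^2),\\
|\ell_x(\chi,\xi)-\ell_{x'}(\chi,\xi)|&\le C|x-x'|(|h|+|\xi|^2),\\
|\ell_x(\chi,\xi)-\ell_x(\chi,\xi')|&\le C(|h|+|\xi|+|\xi'|)|\xi-\xi'|,\\
|\ell-\ell_x(\chi,\nabla w)|&\le C|w|(|h|+|w|+|\nabla w|).
\end{aligned}\tag{11}$$

DEFINITION 4. *Let $D\subset R^d$ be bounded and measurable. Let $\chi(y)$ equal $1-\chi^*(x)$ on $D$ and $\chi^*(x)$ elsewhere. Let $\nabla w_D\in L^2(R^d)$ solve $\operatorname{div}_y\tau_x(\chi,\nabla w_D)=0$. The topological derivative of $F$ is*

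$$\mathcal T(x,D)=\int_{R^d}\ell_x(\chi,\nabla w_D)\,dy.$$

It is continuous in $x$ up to $\Gamma$ from either side. For $\nu\in R^d$ put

$$\omega(D,\nu)=\min_{\varphi}\int_{R^d}|\nabla\varphi-\chi_D\nu|^2=(2\pi)^{-d}\int|\hat\chi_D(k)|^2\Big(|\nu|^2-\frac{(\nu\cdot k)^2}{|k|^2}\Big)dk.$$

For $\nu\ne0$, let $v\in R^N$ solve $\tau_x(1-\chi^*,v\otimes\nu)\nu=0$, and put $\mathcal W(x,\nu)=\ell_x(1-\chi^*,v\otimes\nu)$.

Ellipticity and the orthogonality of gradients to divergence free fields give the following estimate.

(E) If $\xi\in L^2(R^d)$ lies within $\kappa$ of a gradient, and $A_\chi\xi$ lies within $\kappa$ of a divergence free field, then $\|\xi\|\le C\kappa$.

LEMMA 5. *Let $x\in X\setminus\Gamma$.*

(i) *For $\Omega_r=\Omega^*\Delta(x+rD)$ and $r\to0$,*

$$r^{-d}(F(\Omega_r)-F(\Omega^*))\to\mathcal T(x,D),\qquad r^{-d}\delta(\Omega_r)^2\to|s(x)||D|+\omega(D,n(x)).$$

(ii) *If $D$ is a circular plate of radius one, unit normal $\nu$ and thickness tending to zero, then*

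$$\mathcal T(x,D)/|D|\to\mathcal W(x,\nu),\qquad\omega(D,n)/|D|\to|n|^2-(n\cdot\nu)^2.$$

PROOF. The function $w(x+ry)/r$ solves the equation of Definition 4 on $(U-x)/r$, with the data taken at $x+ry$. These data converge boundedly and pointwise. Since $\nabla w_D$ is a limit of gradients of test functions, the energy estimate gives strong convergence of the gradients to $\nabla w_D$. In particular, $r^{-d/2}w$ tends to zero weakly in $H^1_0(U)$, and so strongly in $L^2$. The first limit in (i) follows from (11). The same argument applied to $\psi$ gives the second.

The last limit in (ii) follows from the Fourier formula by rescaling $k\cdot\nu$, and in the same way $\omega(D,\nu)=o(|D|)$. The field $\chi_Dv\otimes\nu$ lies within $C\omega(D,\nu)^{1/2}$ of a gradient. Its flux is $\chi_D$ times a matrix annihilating $\nu$, so it lies within $C\omega(D,\nu)^{1/2}$ of a divergence free field. By (E), $\|\nabla w_D-\chi_Dv\otimes\nu\|^2=o(|D|)$. Now use (11). *Q.E.D.*

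REMARKS. (i) If $F$ is differentiable at $\Omega^*$ in the sense of [6], [13], then $\mathcal T(x,D)/|D|$ is independent of $D$ for almost every $x$. Condition (T) and Lemma 6 below exclude this near $\Gamma$, where balls and parallel plates give different values.

(ii) Several load cases are covered by increasing $N$. Linear elasticity, including transformation strains, is also covered. Adding $\kappa((\operatorname{tr}\xi)I-\xi^T)$ to both stress laws leaves (2) unchanged, and for small $\kappa>0$ it makes the $A_i$ positive on all matrices.

## 3. Coercivity of the topological derivative

DEFINITION 5. *A design functional satisfies condition (T) if there is $c>0$ such that*

$$\mathcal T(x,D)\ge c\big(|s(x)||D|+\omega(D,n(x))\big)\tag{T}$$

*for all $x\in X\setminus\Gamma$ and all bounded measurable $D$.*

By continuity, (T) extends to $\partial X$ and to both sides of $\Gamma$.

LEMMA 6. *If $\mathcal T\ge0$ on $X\setminus\Gamma$, then*

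$$\gamma=0\quad\text{and}\quad[\Sigma]^Ta=[S]^Tb\qquad\text{on }\Gamma.\tag{12}$$

*If (T) holds, then also $h\gamma\ge c|s||h|$ in $\mathcal O$.*

PROOF. For $x\in\mathcal O\setminus\Gamma$ and $\nu=n(x)$, the plate field has $e=0$ by (5). Thus (8) gives

$$\mathcal W(x,n)=(1-2\chi^*)\gamma.\tag{13}$$

Lemma 5(ii) and the continuity of $\gamma$ prove both assertions about $\gamma$.

Now approach $x\in\Gamma$ from outside, and take $\nu=n+\kappa k$ with $k\perp n$. The plate field has $e=v\otimes\nu-a\otimes n=O(\kappa)$ and $(A_1e+[S])\nu=0$. Hence

$$[\Sigma]:e=\kappa\,a\cdot[\Sigma]k+O(\kappa^2),\qquad[P]:A_1e=-\kappa\,b\cdot[S]k+O(\kappa^2).$$

By (8), their sum is $\mathcal W(x,\nu)+O(\kappa^2)$. Since $\mathcal W\ge0$ for both signs of $\kappa$, the linear term vanishes. *Q.E.D.*

The second equation in (12) is the counterpart of the roughening condition of [10]. It allows us to remove the terms of order $\delta^{3/2}$ from (8).

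Let $\bar\Sigma$ and $\bar b$ be the smooth fields in $\mathcal O$ which are constant along normals and equal $[\Sigma]$ and $b$ on $\Gamma$. For $Y=(e,\varepsilon)$ put

$$\mathcal Q_\chi(x;Y)=q_\chi(x;0,e)-(n\cdot\varepsilon)\bar\Sigma:e+(en)\cdot\bar\Sigma\varepsilon-\bar b\cdot(A_\chi e)\varepsilon.$$

This function vanishes at $Y=0$. Throughout $\mathcal O$, including across $\Gamma$, it satisfies

$$\begin{aligned}
|\mathcal Q_\chi(x;Y)-\mathcal Q_\chi(x;Y')|&\le C(|Y|+|Y'|)|Y-Y'|,\\
|\mathcal Q_\chi(x;Y)-\mathcal Q_\chi(x';Y)|&\le C|x-x'||Y|^2.
\end{aligned}\tag{14}$$

We write $\mathcal E=|s||h|+|Y|^2$, so that $\delta^2\le\int_U\mathcal E\le C\delta^2$.

LEMMA 7. *Suppose that (12) holds. Then in $\mathcal O$,*

$$\ell=h\gamma+\mathcal Q_\chi(x;Y)+O(|s||h||Y|)+\ell',\tag{15}$$

*where*

$$\Big|\int\eta\ell'\Big|\le C_\eta\,\delta\,(\|\psi\|+\|w\|)\quad\text{for }\eta\in C_c^\infty(\mathcal O).\tag{16}$$

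*Consequently $|F(\Omega)-F(\Omega^*)|\le C\delta^2$, and $\mathcal H$ extends continuously to $H^{1/2}(\Gamma)$.*

PROOF. Put

$$\mathcal N=(n\cdot\nabla\psi)\,\bar\Sigma:\nabla w-(\nabla w\,n)\cdot\bar\Sigma\nabla\psi+\bar b\cdot\tau\nabla\psi.$$

Substitute (5), (6) and $\nabla\psi=\varepsilon+hn$, and use $\bar\Sigma n=0$. This gives

$$\mathcal N=h\big(\bar\Sigma:e+\bar b\cdot(A_\chi e)n\big)-h(\bar\Sigma^Ta-[S]^T\bar b)\cdot\varepsilon+q_\chi(x;0,e)-\mathcal Q_\chi.$$

By (12), $\bar\Sigma^Ta-[S]^T\bar b=O(|s|)$. Thus (15) holds with

$$\ell'=\mathcal N+h[\partial_uf]\cdot w+q_\chi(x;w,e)-q_\chi(x;0,e).$$

The last difference is $O(|w|(|w|+|e|))$, which is consistent with (16).

The first two terms of $\mathcal N$ are $\sum K_{\alpha ij}\partial_i\psi\,\partial_jw_\alpha$, with $K$ smooth and skew in $i,j$. Since $\operatorname{div}\tau=0$,

$$\int\eta\mathcal N=-\int\psi\Big(\sum\partial_i(\eta K_{\alpha ij})\partial_jw_\alpha+\tau:\nabla(\eta\bar b)\Big).$$

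Insert (6) and $w=z+\vartheta\psi a$. The terms containing $\psi e$ satisfy (16). What remains has the form $\int\varphi h\psi$ or $\int\varphi hz_\alpha$, with $\varphi$ Lipschitz and compactly supported in $\mathcal O$. Using $h=n\cdot(\nabla\psi-\varepsilon)$, we find

$$\int\varphi h\psi=-\tfrac12\int\psi^2\operatorname{div}(\varphi n)-\int\varphi\psi\,n\cdot\varepsilon,$$

$$\int\varphi hz_\alpha=-\int\psi\operatorname{div}(\varphi z_\alpha n)-\int\varphi z_\alpha\,n\cdot\varepsilon.$$

Lemma 2(i) now proves (16).

Since $|\gamma|\le C|s|$, formulas (8) and (15) give

$$|\ell-\vartheta\ell'|\le C(\mathcal E+|w|^2)\quad\text{in }U.\tag{17}$$

Hence $|F(\Omega)-F(\Omega^*)|\le C\delta^2$. By Lemma 1(iii), $|\mathcal H(\zeta,\zeta)|\le C\|\zeta\|_{1/2}^2$. *Q.E.D.*

Condition (T) concerns bounded inclusions in a homogeneous medium. The next lemma transfers it to perturbations of an interface. It also admits intermediate densities, which arise when a perturbation is multiplied by a cutoff function.

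LEMMA 8. *Assume (T). Freeze $A_i,a,M,\mathcal Q_i$ and $n$ at $x_0\in\Gamma$, take $n$ as the last coordinate vector, and let $\chi_-$ be the characteristic function of $\{y_d<0\}$. Let $\theta:R^d\to[0,1]$ and $\chi:R^d\to\{0,1\}$ be measurable. Suppose that $\theta-\chi_-$, $Y=(e,\varepsilon)$ and $r=(r_1,\dots,r_4)$ are compactly supported $L^2$ fields satisfying*

$$\begin{aligned}
\operatorname{curl}(\varepsilon+\theta n+r_1)&=0,&\operatorname{div}(\varepsilon+r_2)&=0,\\
\operatorname{curl}(e-a\otimes\varepsilon+r_3)&=0,&\operatorname{div}(A_\chi e+M\varepsilon+r_4)&=0.
\end{aligned}\tag{18}$$

*Then, with positive constants independent of these fields,*

$$\int\mathcal Q_\chi(Y)\ge c\|Y\|^2-C\|r\|^2-C\int_{\{\theta\ne\chi\}}|Y|^2.\tag{19}$$

PROOF. *Step 1: a bounded inclusion.* Consider an inclusion $D$ in material $0$ at $x_0$. Let $\psi_D$ attain $\omega(D,n)$, and put

$$\varepsilon_D=\nabla\psi_D-\chi_Dn,\qquad e_D=\nabla w_D-\chi_Da\otimes n.$$

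As in (7), $Y_D=(e_D,\varepsilon_D)$ solves (18) with $\theta=\chi=\chi_D$ and $r=0$. By (E), $\|e_D\|\le C\|\varepsilon_D\|$.

With frozen coefficients, the computation in Lemma 7 reads $\ell_{x_0}=\mathcal Q_{\chi_D}(Y_D)+\mathcal N$, and $\int\mathcal N=0$. Therefore

$$\int\mathcal Q_{\chi_D}(Y_D)=\mathcal T(x_0,D)\ge c\|\varepsilon_D\|^2\ge c'\|Y_D\|^2.$$

Suppose now that $Y,r\in L^2(R^d)$ solve (18) with $\theta=\chi=\chi_D$. Applying (E) first to $\varepsilon-\varepsilon_D$, with identity coefficients, and then to $e-e_D$, we get $\|Y-Y_D\|\le C\|r\|$. By (14) and Young's inequality,

$$\int\mathcal Q_{\chi_D}(Y)\ge c\|Y\|^2-C\|r\|^2.\tag{20}$$

*Step 2: replacing a density by layers.* Let $\tilde\theta:R^d\to[0,1]$ have compact support. We claim that there is a bounded set $D$ such that $\chi_D=\tilde\theta$ wherever $\tilde\theta\in\{0,1\}$, and $(\chi_D-\tilde\theta)n$ is as close as we wish to a gradient in $L^2$.

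After rounding, we may assume that $\tilde\theta$ takes finitely many values. Let $D$ be the set where the fractional part of $ly_d$ is less than $\tilde\theta(y)$. Then $\chi_D-\tilde\theta$ is a finite sum of terms $\chi_K(y)\pi'(ly_d)$, with $K$ bounded and $\pi$ periodic and Lipschitz. Approximate $\chi_K$ in $L^2$ by a test function $\varphi$. Since

$$\nabla\big(l^{-1}\varphi\,\pi(ly_d)\big)=\varphi\,\pi'(ly_d)\,n+O(l^{-1}),$$

the claim follows for large $l$.

*Step 3: many copies on one plate.* By dilation, assume that the fields of the lemma are supported in $(-\frac12,\frac12)^d$. Choose $\varphi\in C_c^\infty(R^{d-1};[0,1])$ equal to $1$ on $[0,2]^{d-1}$. For a positive integer $J$, put

$$\theta_J(y)=\varphi(y'/J)\,\chi_{(-1,0)}(y_d).$$

By the Fourier formula, the squared distance of $\theta_Jn$ from the gradients is at most

$$C\int|J^{d-1}\hat\varphi(Jk')|^2\frac{|k'|^2}{|k'|^2+k_d^2}\,dk=C'J^{d-2}.$$

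Translate $\theta-\chi_-$, $Y$ and $r$ by the vectors of $\{1,\dots,J\}^{d-1}\times\{0\}$. The translates have disjoint supports. Let $\tilde Y$ be the sum of the translates of $Y$, and let $\tilde\theta$ be $\theta_J$ plus the sum of the translates of $\theta-\chi_-$. Then $0\le\tilde\theta\le1$. Choose $D$ by Step 2, with error at most one.

On each translated cube, $\chi_D$ agrees with the translate of $\chi$ outside the translate of $\{\theta\ne\chi\}$. Since $\chi_-n$ is curl free, $\tilde Y$ solves (18) for the inclusion $D$, with an error whose squared norm is at most

$$CJ^{d-1}\Big(\|r\|^2+\int_{\{\theta\ne\chi\}}|Y|^2\Big)+CJ^{d-2}.$$

Moreover, $\int\mathcal Q_{\chi_D}(\tilde Y)$ differs from $J^{d-1}\int\mathcal Q_\chi(Y)$ by at most $CJ^{d-1}\int_{\{\theta\ne\chi\}}|Y|^2$. Apply (20), divide by $J^{d-1}$, and let $J\to\infty$. *Q.E.D.*

THEOREM 1. *If a design functional $F$ satisfies (T) at $\Omega^*$, there are $c,C,\rho_0>0$ such that*

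$$F(\Omega)-F(\Omega^*)\ge c\,\delta^2-C(\|\psi\|^2+\|w\|^2)\tag{21}$$

*for every $\Omega\in\mathscr A$ with $\rho<\rho_0$.*

PROOF. Otherwise there are sets $\Omega_k$ violating (21) with $c=\rho_0=1/k$ and $C=k$. Put $t=\delta(\Omega_k)$, which is positive and tends to zero, and omit the index $k$. By Lemma 7,

$$\|\psi\|+\|w\|+\|z\|=o(t),\qquad\limsup t^{-2}\int\ell\le0.\tag{22}$$

Away from $\Gamma$ we have $h/t\to0$ in $L^1$. Hence the bounded sequence $Y/t$ tends weakly to zero in $L^2(U)$. So does $A_\chi e/t$.

Pass to a subsequence such that, weakly as measures on $\overline U$,

$$t^{-2}\mathcal E\,dx\to\mathfrak m,\qquad t^{-2}(\ell-\vartheta\ell')\,dx\to\mathfrak l.$$

By (16), (17) and (22),

$$\mathfrak m(\overline U)\ge1,\qquad|\mathfrak l|\le C\mathfrak m,\qquad\mathfrak l(\overline U)\le0,$$

and $t^{-2}\int\eta\ell\to\int\eta\,d\mathfrak l$ for smooth $\eta$. We shall show that every $x_0\in\overline U$ has a neighborhood $B$ and a constant $c>0$ such that

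$$\mathfrak l(K)\ge c\,\mathfrak m(K)\quad\text{for all compact }K\subset B.\tag{23}$$

A finite cover then gives $\mathfrak l(\overline U)>0$, a contradiction.

If $x_0\notin\overline X$, then $h=0$ near $x_0$. Caccioppoli's inequality for $w$ and $\psi$, valid up to $\partial U$, shows that $\mathfrak m=0$ near $x_0$. So (23) holds there.

In the remaining cases $B$ is a ball of small radius $R$. Constants may depend on $x_0$ but not on $R$. Take $\eta\in C_c^\infty(B;[0,1])$ equal to $1$ near $K$. Call a quantity *negligible* if, after division by $t^2$, it tends to zero when first $k\to\infty$ and then the support of $\eta$ shrinks to $K$. Terms $o(t^2)$ are negligible, and so is $\int_{\{0<\eta<1\}}\mathcal E$.

We need one fact about cutoffs. Suppose that $Z$ is divergence free in $B$ and $Z/t\rightharpoonup0$ in $L^2$. Then

$$\operatorname{div}(\eta Z+r)=0\ \text{in }R^d\quad\text{for some $r$ supported in $\overline B$ with }\|r\|=o(t).\tag{24}$$

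Indeed, let $-r$ be the projection of $\eta Z$ onto $\nabla H^1(B)$. The identity $\int\eta Z\cdot\nabla\varphi=-\int\varphi Z\cdot\nabla\eta$ and Rellich's theorem give the bound.

*Case 1: $x_0\in\overline X\setminus\Gamma$.* Take $\overline B\subset U\setminus\Gamma$, and let $D=(\Omega\Delta\Omega^*)\cap\{\eta=1\}$. Form $w_D$ with the data at $x_0$. The frozen flux of $\nabla(\eta w)$ for this inclusion differs from $\eta\tau$ by a field whose squared norm is at most $CR^2\int\eta\mathcal E$, up to a negligible term. By (24) and (E), the same bound holds for $\|\nabla(\eta w)-\nabla w_D\|^2$. Hence (11) and (T) give, up to negligible terms,

$$\int\eta\ell\ge\mathcal T(x_0,D)-CR\int\eta\mathcal E\ge c|s(x_0)||D|-CR\int\eta\mathcal E.$$

Caccioppoli's inequality for $w$ and $\psi$, with a cutoff supported in $\{\eta=1\}$, gives $\mathfrak m(K)\le C\liminf t^{-2}|D|$. Thus (23) holds for small $R$.

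*Case 2: $x_0\in\Gamma$.* After a rotation, choose coordinates $y=(y',s)$ whose Jacobian at $x_0$ is the identity. Let $B$ be a coordinate ball on which $\vartheta=1$. In these coordinates $\chi^*=\chi_-$, and the term $hn$ of $\nabla\psi$ becomes exactly $hn(x_0)$. By (7),

$$\nabla_y\psi=hn(x_0)+\varepsilon+O(R|Y|),\qquad\nabla_yz=e-a(x_0)\otimes\varepsilon+O(R|Y|+|\psi|).$$

The Piola transforms of the divergence free fields $\varepsilon$ and $A_\chi e+M\varepsilon+r'$ are divergence free in $y$. They differ from $\varepsilon$ and $A_\chi(x_0)e+M(x_0)\varepsilon$ by $O(R|Y|+|\psi|)$.

Multiply $\psi$, $z$ and these two fields by $\eta$, and use (22) and (24). We find that $\theta=\chi_-+\eta h$ and $\eta Y$ satisfy (18), with compactly supported errors obeying

$$\|r\|^2\le CR^2\int\eta|Y|^2+o(t^2).$$

Where $\eta Y\ne0$, the inequality $\theta\ne\chi$ can hold only if $0<\eta<1$. Lemma 8 and (14) therefore give, up to negligible terms,

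$$\int\eta\,\mathcal Q_\chi(x;Y)\,dx\ge(c-CR)\int\eta|Y|^2\,dx.$$

Finally, $h\gamma\ge c|s||h|$ by Lemma 6, and $|s||h||Y|\le R^{1/2}\mathcal E$ in $B$. By (15), $\mathfrak l(K)\ge(c-CR^{1/2})\mathfrak m(K)$. This is (23) for small $R$. *Q.E.D.*

## 4. Necessary and sufficient conditions of second order

Let $F,G_1,\dots,G_m$ be design functionals, and let the smooth set $\Omega^*$ of Section 2 be feasible for (1). Denote their shape gradients by $\gamma_0,\gamma_1,\dots,\gamma_m$, and put $\mathcal I=\{j\mid G_j(\Omega^*)=0\}$.

A *multiplier* is a vector $\lambda\ge0$ such that $\lambda_j=0$ for $j\notin\mathcal I$ and $\gamma_0+\sum\lambda_j\gamma_j=0$ on $\Gamma$. From now on $p,f_i,\mathcal T,\mathcal W$ and $\mathcal H$ belong to the Lagrangian $L=F+\sum\lambda_jG_j$. The critical cone is

$$\mathcal C=\Big\{\zeta\in H^{1/2}(\Gamma)\ \Big|\ \int_\Gamma\gamma_j\zeta\le0,\ \ \lambda_j\int_\Gamma\gamma_j\zeta=0\ \text{ for }j\in\mathcal I\Big\}.$$

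When $\mathcal T\ge0$, Lemmas 6 and 7 define $\mathcal H$ on $\mathcal C$. We may then consider the condition

$$\mathcal H(\zeta,\zeta)>0\quad\text{for all }\zeta\in\mathcal C\setminus\{0\}.\tag{S}$$

We compare (T) and (S) with the inequality

$$F(\Omega)\ge F(\Omega^*)+c_0\,\delta(\Omega)^2\quad\text{for all feasible }\Omega\in\mathscr A\text{ with }\rho(\Omega,\Omega^*)<\rho_0.\tag{25}$$

THEOREM 2 (Necessary Conditions). *Suppose that $\Omega^*$ is a local minimum of (1) and that the $\gamma_j$, $j\in\mathcal I$, are linearly independent on $\Gamma$. Then there is a unique multiplier, $\mathcal T\ge0$ on $X\setminus\Gamma$, and $\mathcal H(\zeta,\zeta)\ge0$ on $\mathcal C$. If (25) holds with $c_0,\rho_0>0$, then (T) and (S) hold.*

PROOF. Choose $V_j\in C_c^\infty(X;R^d)$, $j\in\mathcal I$, so that the matrix $(\int_\Gamma\gamma_iV_j\cdot n)$ is the identity. Put $\Phi_\sigma=I+\sum\sigma_jV_j$. For any $V\in C_c^\infty(X;R^d)$, apply the finite-dimensional Kuhn–Tucker theorem to the sets $(\Phi_\sigma+tV)\Omega^*$. The resulting numbers $\lambda_j=-\int_\Gamma\gamma_0V_j\cdot n$ do not depend on $V$, so they form the unique multiplier.

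Let $\beta\in R^{\mathcal I}$ be small, with $\beta\le0$ and $\sum\lambda_j\beta_j=0$. By Lemma 4, the Jacobian of $\sigma\mapsto G_{\mathcal I}(\Phi_\sigma\Omega)$ is close to the identity when $\sigma$ and $\rho$ are small. Hence there is $\sigma$ with

$$G_{\mathcal I}(\Phi_\sigma\Omega)=\beta,\qquad|\sigma|\le2|G_{\mathcal I}(\Omega)-\beta|.$$

The set $\Phi_\sigma\Omega$ is feasible, and $L=F$ at this set. Since $L_{V_j}(\Omega^*)=0$, Lemma 4 gives

$$L(\Phi_\sigma\Omega)=L(\Omega)+O(|\sigma|\delta+|\sigma|^2).$$

Inequality (25) holds for some $c_0\ge0$. Applying it to $\Phi_\sigma\Omega$ and using Lemma 1(ii), we obtain

$$L(\Omega)-L(\Omega^*)\ge c\,c_0\,\delta^2-C|\sigma|(\delta+|\sigma|).\tag{26}$$

First take $\Omega=\Omega^*\Delta(x+rD)$ and $\beta=0$. Then $|\sigma|=O(r^d)$ by Lemma 5. Dividing (26) by $r^d$ and letting $r\to0$ gives (T) with the constant $cc_0\ge0$.

Next take a smooth $\zeta\in\mathcal C$ and a field $V$ with $V\cdot n=\zeta$. Put $\Omega=(I+tV)\Omega^*$ and $\beta_j=t\int_\Gamma\gamma_j\zeta$, with $t>0$. Then $|\sigma|=O(t^2)$, and (26) and (4) give

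$$\mathcal H(\zeta,\zeta)\ge c\,c_0\int_\Gamma\zeta^2.$$

Smooth functions are dense in $\mathcal C$, because the integrals $\int_\Gamma\gamma_j\zeta$ of an approximation can be corrected with the $V_j\cdot n$. By Lemma 7 the inequality extends to $\mathcal C$. *Q.E.D.*

THEOREM 3 (Sufficient Conditions). *Suppose that $\Omega^*$ is feasible, has smooth boundary, and has closure in $X$. If (T) and (S) hold for some multiplier, then (25) holds with $c_0,\rho_0>0$. In particular, $\Omega^*$ is a strict local minimum of (1) among all measurable sets, and for some $c>0$,*

$$F(\Omega)\ge F(\Omega^*)+c\,\rho(\Omega,\Omega^*)^2$$

*for all feasible $\Omega$ near $\Omega^*$.*

PROOF. Suppose that (25) fails. Then there are feasible sets $\Omega_k$ with $0<t_k=\delta(\Omega_k)\to0$ and

$$L(\Omega_k)-L(\Omega^*)\le F(\Omega_k)-F(\Omega^*)\le o(t_k^2).\tag{27}$$

By Lemma 2 we may assume that $h_k/t_k\to\zeta\,dS$. By (9), $\int_\Gamma\gamma_j\zeta\le0$ for $j=0$ and for $j\in\mathcal I$. The multiplier equation then shows that $\zeta\in\mathcal C$. If $\zeta=0$, Lemma 2(ii) and Theorem 1, applied to $L$, contradict (27). Thus $\zeta\ne0$.

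Let $\zeta'=V\cdot n$ be smooth, and put $\tilde\Omega_k=(I+t_kV)^{-1}\Omega_k$. By Lemma 1, $\delta(\tilde\Omega_k)=O(t_k)$. Also

$$\tilde h_k=h_k\circ(I+t_kV)+\big(\chi^*\circ(I+t_kV)-\chi^*\big),$$

so $\tilde h_k/t_k\to(\zeta-\zeta')\,dS$. Taylor's formula and the joint continuity in Lemma 4 give

$$L(\Omega_k)=L(\tilde\Omega_k)+t_kL_V(\tilde\Omega_k)+\tfrac12t_k^2\,\mathcal H(\zeta',\zeta')+o(t_k^2).$$

By Theorem 1 and Lemma 2(ii),

$$\liminf t_k^{-2}\big(L(\tilde\Omega_k)-L(\Omega^*)\big)\ge-C\|\zeta-\zeta'\|_{1/2}^2,$$

with $C$ independent of $V$. By Lemma 4 and (10),

$$L_V(\tilde\Omega_k)/t_k\to\int_\Gamma\gamma_V(\zeta-\zeta')=\mathcal H(\zeta',\zeta-\zeta').$$

Combining these relations with (27), we get

$$0\ge-C\|\zeta-\zeta'\|_{1/2}^2+\mathcal H(\zeta',\zeta-\zeta')+\tfrac12\mathcal H(\zeta',\zeta').$$

Letting $\zeta'\to\zeta$ in $H^{1/2}(\Gamma)$ gives $\mathcal H(\zeta,\zeta)\le0$, contrary to (S). The last assertion follows from Lemma 1(i). *Q.E.D.*

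Like quasiconvexity, condition (T) ranges over an infinite-dimensional family. Theorem 2 shows that it cannot be weakened if (25) is to hold. In the following cases it reduces to a pointwise inequality. The function $\phi$ in part (i) is the one in the classical necessary condition $\phi\ge0$ for two conductors (see [2], [5], [14]).

THEOREM 4. *Let $L$ be the Lagrangian of a multiplier.*

(i) *Suppose that $N=1$, $B_i=0$, $A_i=\alpha_iI$ with distinct positive constants $\alpha_i$, and the $f_i$ do not depend on $\xi$. Suppose also that $\partial_nu\,\partial_np\ne0$ everywhere on $\Gamma$. At $x\notin\Gamma$, let $\alpha$ be the conductivity present and $\beta$ the other one, and put*

$$\phi=(1-2\chi^*)[f]-(\beta-\alpha)\nabla u\cdot\nabla p-\frac{(\beta-\alpha)^2}{2\beta}\big(|\nabla u||\nabla p|-\nabla u\cdot\nabla p\big).$$

*Then (T) holds if and only if $\phi\ge c|s|$ on $X\setminus\Gamma$ for some $c>0$.*

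(ii) *Suppose that $A_0=A_1$, and that $f_0,f_1$ are quadratic polynomials in $\xi$ with the same quadratic part. Then (T) holds if and only if, for some $c>0$,*

$$\mathcal W(x,\nu)\ge c\big(|s|+|n|^2-(n\cdot\nu)^2\big)\quad\text{for }x\in X\setminus\Gamma,\ |\nu|=1.$$

PROOF. (i) For unit $\nu$, direct computation gives

$$\mathcal W(x,\nu)=(1-2\chi^*)[f]-(\beta-\alpha)\nabla u\cdot\nabla p+\frac{(\beta-\alpha)^2}{\beta}\,\partial_\nu u\,\partial_\nu p.$$

Its minimum over $\nu$ is $\phi$, so necessity follows from Lemma 5(ii).

Conversely, let $\kappa>0$ and $\xi=(\beta-\alpha)(\nabla p-\kappa\nabla u)/(2\kappa\beta)$. Add $\kappa\int\tau_x\cdot\nabla w_D=0$ to $\mathcal T$ and complete the square:

$$\mathcal T(x,D)=\kappa\int\alpha_\chi|\nabla w_D-\chi_D\xi|^2+|D|\big((1-2\chi^*)[f]-(\beta-\alpha)\nabla u\cdot\nabla p-\kappa\beta|\xi|^2\big).$$

The supremum of the last bracket over $\kappa$ is $\phi$. Hence $\mathcal T\ge\phi|D|$, which proves (T) away from $\Gamma$. Near $\Gamma$ the supremum is attained at $\kappa=|\nabla p|/|\nabla u|$, and so

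$$\mathcal T(x,D)\ge\phi|D|+c\,\omega(D,\xi).$$

On $\Gamma$, (13) gives $\mathcal W(x,n)=0\le\phi$. Thus $n$ minimizes

$$4\kappa\,\partial_\nu u\,\partial_\nu p=\big(\nu\cdot(\nabla p+\kappa\nabla u)\big)^2-\big(\nu\cdot(\nabla p-\kappa\nabla u)\big)^2$$

over unit vectors $\nu$. The vectors $\nabla p\pm\kappa\nabla u$ are orthogonal, and the minimum is nonzero by hypothesis. Therefore $\xi$ is a nonzero multiple of $n$ on $\Gamma$. Since $\xi$ is Lipschitz on each side near $\Gamma$, we have there

$$\omega(D,\xi)\ge c\,\omega(D,n)-Cs^2|D|.$$

Together with $\phi\ge c|s|$, this proves (T) near $\Gamma$.

(ii) Here $\widehat{\nabla w_D}(k)=\hat\chi_D(k)\,v\otimes k$, where $v\otimes k$ is the plate field for the normal $k$. Plancherel's theorem gives

$$\mathcal T(x,D)=(2\pi)^{-d}\int|\hat\chi_D(k)|^2\,\mathcal W(x,k/|k|)\,dk.$$

This proves sufficiency, and Lemma 5(ii) proves necessity. *Q.E.D.*

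REMARKS. (i) In Theorem 4(i), let $U,X,\Omega^*$ be balls centered at the origin. Take $m=0$, $g=1$, $f_0=j(u)$ and $f_1=j(u)+k(x)$, with $j'<0$ and $k$ radial. Then $\phi=(1-2\chi^*)\Theta$, where

$$\Theta=k+(\alpha_1^{-1}-\alpha_0^{-1})(\alpha_*\partial_ru)(\alpha_*\partial_rp).$$

If $\Theta/s$ has a positive lower bound on $X\setminus\Gamma$, then a positive shape Hessian makes the ball a local minimum among all measurable sets. No convexity of $j$ is required.

(ii) By Theorem 2 and Lemma 6, a smooth local minimum with independent active constraints satisfies both equations in (12), whereas shape stationarity gives only the first. A set at which the second fails is not a local minimum, whatever its shape Hessian.

(iii) The equivalence given by Theorems 2 and 3 concerns growth in $\delta^2$. Growth in $\rho^2$ follows from (T) and (S), but we do not claim the converse. Candidates with nonsmooth boundary, and interfaces meeting $\partial X$, are not treated.
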